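# A Short Proof of Semiparametric Efficiency under Heterogeneous Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Xiong, Liu and Imbens (2021) showed that augmented inverse propensity weighted (AIPW) estimators with sieve first stages are asymptotically normal and efficient for direct and spillover effects in clustered observational data. We give a short, self-contained proof. The least squares loss, the logistic loss and the AIPW score all have a gradient with conditional mean zero at the truth. One projection inequality therefore controls both first stages and the final estimator. The efficiency bound follows from double robustness and one explicit submodel. The proof uses no sample splitting, empirical process theory or imported convergence rates, and it needs less smoothness than the original.

*Keywords:* Partial Interference, Augmented Inverse Propensity Weighting, Sieve Estimation, Efficiency Bound

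## 1 Introduction

When people share a household or a classroom, treating one of them can change the outcomes of the others, by amounts that depend on who is treated. Qu, Xiong, Liu and Imbens (2021), henceforth QXLI, model this by dividing each cluster into types and letting outcomes depend on the number of treated neighbors of each type. Their main result, Theorem 2, says that a sieve AIPW estimator is asymptotically normal and attains the semiparametric efficiency bound.

Their proof imports uniform rates for the two first stages, linearizes an auxiliary inverse propensity weighted estimator, and bounds six remainder terms, most of which are split further. For the efficiency bound, it computes nine cross moments between a score and a candidate influence function.

We replace the normality argument by one observation. A bounded noise vector with conditional mean zero is nearly orthogonal to any $K$-dimensional space of functions of the covariates. Applied to the gradients of the losses, this gives the first-stage rates. Applied to the gradient of the AIPW score, with the true nuisance function adjoined to the sieve space, it shows that first-stage errors matter only at second order. Adjoining the truth costs one dimension and removes the need for separate bias calculations.

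For the efficiency bound, we evaluate one AIPW score under two laws, which gives the pathwise derivative. We then exhibit a submodel whose score is the influence function. Some such step is needed because the model restricts the observed data, and QXLI leave it implicit.

**Related Works.** The original proof follows Cattaneo (2010), and the bound generalizes Hahn (1998). Park and Kang (2022) also derive efficiency bounds under partial interference.

Short arguments exist for neighboring statements. Cross-fitting simplifies the analysis but changes the estimator (Chernozhukov et al., 2018; Newey and Robins, 2018). Farrell (2015) and Chen, Syrgkanis and Austern (2022) avoid sample splitting under high-level first-stage conditions, which must then be verified separately. Han and Ding (2026) use least squares geometry to analyze sieve imputation, which has no propensity fit. Chen, Kennedy and Balakrishnan (2026) derive pathwise differentiability from Neyman orthogonality by differentiating the nuisance functions along a dense family of submodels. Here their continuity is enough.

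Our ingredients are classical, and the contribution is their arrangement. Lemma 1 is the projection bound of fixed-design regression. Lemma 2 combines the Gram matrix estimate of Newey (1997) with a convexity argument of the kind in Hjort and Pollard (1993) and Stone (1994). The AIPW score comes from Robins, Rotnitzky and Zhao (1994), the use of orthogonality from Newey (1994) and Chernozhukov et al. (2018), and linear tilts are standard (van der Vaart, 1998, Chapter 25).

Section 2 describes the model and Section 3 the estimators. Section 4 states the theorem, and Section 5 concludes. Appendix A gives the result for general estimands, and Appendix B contains the proofs.

## 2 Model Setup

### 2.1 General Assumptions

There are $M$ clusters of fixed size $n$. A generic cluster is $O=(X,Z,Y)$, with covariates $X\in\mathcal X\subset\mathbb R^{nd_x}$, treatments $Z\in\{0,1\}^n$ and outcomes $Y\in\mathbb R^n$. Its law is $P$, and $\mathbb P_M$ denotes the average over clusters.

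**Assumption 1 (Sampling).** The clusters are i.i.d. with compact support. In particular, $|Y_i|\le B$ for some $B>0$.

**Assumption 2 (Partial Interference and Unconfoundedness).** Unit $i$ has potential outcomes $Y_i(\mathbf z)$ indexed by the treatments $\mathbf z\in\{0,1\}^n$ in its own cluster. We have $Y_i=Y_i(Z)$, and $Y_i(\mathbf z)\perp Z\mid X$ for every $\mathbf z$.

**Assumption 3 (Overlap).** $P(Z=\mathbf z\mid X)\ge\underline p>0$ for every $\mathbf z$.

### 2.2 Conditional Exchangeability

Partition the units into types $\mathcal I_1,\dots,\mathcal I_m$. Let $\mathbf G_i$ list the number of treated units of each type, excluding $i$. The *exposure* of unit $i$ is $A_i=(Z_i,\mathbf G_i)$. Write
$$D_{i,a}=\mathbf 1\{A_i=a\},\qquad p_{i,a}(X)=P(A_i=a\mid X),$$
where $a$ always ranges over the finitely many feasible exposures of $i$.

**Assumption 4 (Exchangeability).** $Y_i(\mathbf z)$ depends on $\mathbf z$ only through the exposure $a$ of unit $i$, and is written $Y_i(a)$. Each $p_{i,a}$ is unchanged by permuting the covariates of neighbors of $i$ within a type.

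Let $\mu_{i,a}(X)$ and $\sigma^2_{i,a}(X)$ be the mean and variance of $Y_i(a)$ given $X$.

**Assumption 5 (Smoothness).** The density of $X$ is bounded above and away from zero on the compact set $\mathcal X$. Each $p_{i,a}$ and $\mu_{i,a}$ is $s$ times differentiable.

These are Assumptions 1–7 of QXLI, except for their numerical lower bound on $s$, which Assumption 6 below replaces. The definition of $p_{i,a}$ and Assumptions 2 and 4 give
$$\mathbb E[D_{i,a}-p_{i,a}(X)\mid X]=0,\qquad \mathbb E[D_{i,a}\{Y_i-\mu_{i,a}(X)\}\mid X,Z]=0. \tag{1}$$

## 3 Semiparametric Treatment Effect Estimation

### 3.1 Estimands

For fixed weights $\lambda_{i,a}$, let
$$\theta=\sum_{i,a}\lambda_{i,a}\,\mathbb E[Y_i(a)].$$
The average direct effect (ADE) $\beta_j(\mathbf g)$ has $\lambda_{i,(1,\mathbf g)}=-\lambda_{i,(0,\mathbf g)}=1/|\mathcal I_j|$ for $i\in\mathcal I_j$, and all other weights zero. Spillover effects and the general contrasts of QXLI replace $(1,\mathbf g)$ and $(0,\mathbf g)$ by another pair of exposures.

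### 3.2 Estimators

For candidate outcome models $\tilde\mu$ and propensities $\tilde p$, the AIPW score is
$$\Phi(\tilde\mu,\tilde p)=\sum_{i,a}\lambda_{i,a}\left\{\tilde\mu_{i,a}(X)+\frac{D_{i,a}\{Y_i-\tilde\mu_{i,a}(X)\}}{\tilde p_{i,a}(X)}\right\}.$$
By (1), it is doubly robust: its mean is $\theta$ if $\tilde\mu=\mu$ or $\tilde p=p$. The estimator is $\hat\theta=\mathbb P_M\Phi(\hat\mu,\hat p)$, with $\hat\mu$ and $\hat p$ fitted on the same sample. For the ADE we write $\hat\beta_j(\mathbf g)$.

Propensities are fitted through the log odds $\ell_{i,a}=\log(p_{i,a}/p_{i,a_0})$, where $a_0=(0,\mathbf 0)$. Thus
$$1/p_{i,a}=w_a(\ell_i),\qquad w_a(v)=\sum_{a'}e^{v_{a'}-v_a},\qquad v_{a_0}\equiv0,$$
and $1/\hat p_{i,a}=w_a(\hat\ell_i)$.

Each fit has a target $f:\mathcal X\to\mathbb R^k$, a loss $\rho$, and a vector $R(x)$ of $K$ basis functions. The estimate $\hat f$ minimizes $\mathbb P_M\,\rho(O,\Gamma R(X))$ over $\Gamma\in\mathbb R^{k\times K}$, and is arbitrary if no minimizer exists.

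| Fit | Target $f$ | Loss $\rho(O,v)$ |
|---|---|---|
| Least squares | $\mu_{i,a}$ | $D_{i,a}(Y_i-v)^2/2$ |
| Multinomial logit | $\ell_i=(\ell_{i,a})_{a\ne a_0}$ | $\log\sum_a e^{v_a}-v_{A_i}$ |
| Pairwise logit | $\ell_{i,a}$, $a\neq a_0$ | $(D_{i,a_0}+D_{i,a})\log(1+e^v)-D_{i,a}v$ |

QXLI specify the multinomial logit in their supplement, while their main text suggests pairwise fits. Either may be used here. Different fits may use different bases and different $K$.

**Assumption 6 (Sieves).** There are constants $\alpha>\eta\ge1/2$ and $C$ such that, for each fit:

1. after a linear change of basis, $\mathbb E[RR^\top]=I$ and $\sup_x|R(x)|\le CK^\eta$;
2. some $f_K=\Gamma_KR$ satisfies $\sup_x|f_K(x)-f(x)|\le CK^{-\alpha}$;
3. $K$ is nonrandom, $K^{2\eta+1}/M\to0$ and $M/K^{4\alpha}\to0$.

Part 3 can always be met, since $2\eta+1\le4\eta<4\alpha$.

**Remark 1 (Comparison with the Original Conditions).** Parts 1 and 2 are the basis properties behind the rates in Lemma 2 of QXLI's supplement. On a rectangular $\mathcal X$, with $s$ continuous derivatives, they hold with $\alpha=s/\dim X$. Here $\eta=1$ for power series, and $\eta=1/2$ for evenly spaced splines of sufficient order (Newey, 1997). QXLI require $\alpha>5\eta/2+1/2$, whereas we need only $\alpha>\eta$.

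Their statement does not specify how $K$ grows. Their bound on the term $R_{i,1M}$ requires
$$\sqrt M\,\big(K^{\eta+1/2}M^{-1/2}+K^{\eta+1/2-\alpha}\big)^2\to0,$$
which implies part 3. So every sieve sequence covered by their proof is covered here.

They write the exponent $\alpha$ as $s/d_x$ in one place and $s/k_x$ in another. Their proof uses it as the approximation exponent for functions of all of $X$, and we read it that way. Even the literal condition on $s/d_x$ implies $s/(nd_x)>\eta$ when $n\le3$. For large $n$ it would permit $s/\dim X<1/4$, where uniform $\sqrt M$-consistency is impossible even without interference (Robins et al., 2009).

## 4 Main Asymptotic Results

As in QXLI, the efficiency statement uses the additional condition
$$Y_1,\dots,Y_n\ \text{ are independent given }(X,Z). \tag{2}$$
Let $\mathcal P$ be the set of laws of $O$ that arise under Assumptions 1–5 and (2), with $\mathcal X$ and $s$ fixed. A *regular submodel* is a path $t\mapsto Q_t\in\mathcal P$ with $Q_0=P$ and outcomes bounded uniformly in $t$, which has a score $S$ in the sense that
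$$\int\big(dQ_t^{1/2}-dP^{1/2}-\tfrac t2S\,dP^{1/2}\big)^2=o(t^2). \tag{3}$$
Some tail restriction on paths is needed even for an ordinary mean. Scores satisfy $\mathbb ES=0$ and $\mathbb ES^2<\infty$. The *semiparametric efficiency bound* is the supremum over regular submodels of the Cramér–Rao bounds $\dot\theta^2/\mathbb ES^2$, where $\dot\theta$ is the derivative of $\theta(Q_t)$ at zero and $0/0=0$ (Newey, 1990).

Put $\beta_{i,\mathbf g}(X)=\mu_{i,(1,\mathbf g)}(X)-\mu_{i,(0,\mathbf g)}(X)$ and $\beta_{i,\mathbf g}=\mathbb E\,\beta_{i,\mathbf g}(X)$.

**Theorem 1 (Asymptotic Normality and Semiparametric Efficiency, ADE).** *Under Assumptions 1–6, $\sqrt M\{\hat\beta_j(\mathbf g)-\beta_j(\mathbf g)\}$ converges in distribution to a centered normal law. If (2) also holds, its variance is the semiparametric efficiency bound for $\beta_j(\mathbf g)$ and equals $V_{\rm var}+V_{\rm cov}$, where*
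$$V_{\rm var}=\frac1{|\mathcal I_j|^2}\sum_{i\in\mathcal I_j}\mathbb E\left[\frac{\sigma^2_{i,(1,\mathbf g)}(X)}{p_{i,(1,\mathbf g)}(X)}+\frac{\sigma^2_{i,(0,\mathbf g)}(X)}{p_{i,(0,\mathbf g)}(X)}+\{\beta_{i,\mathbf g}(X)-\beta_{i,\mathbf g}\}^2\right],$$
$$V_{\rm cov}=\frac1{|\mathcal I_j|^2}\sum_{i,i'\in\mathcal I_j,\ i\ne i'}\mathbb E\big[\{\beta_{i,\mathbf g}(X)-\beta_{i,\mathbf g}\}\{\beta_{i',\mathbf g}(X)-\beta_{i',\mathbf g}\}\big].$$

Dependence within clusters plays no role in the normality proof, because every average is over independent clusters. Condition (2) only simplifies the variance and identifies it as the bound.

**Remark 2 (Knowledge of the Propensity).** The submodel that attains the bound leaves the law of $Z$ given $X$ unchanged. The bound is therefore the same whether that law is known, exchangeable or unrestricted.

## 5 Concluding Remarks

The first-stage losses and the AIPW score are stationary at the truth, conditionally on the covariates. That shared property lets one inequality carry the normality proof. Exchangeability enters only by defining a finite set of exposures, so the argument applies to any exposure mapping within clusters of fixed size. We do not claim that the growth conditions on $K$ are optimal.

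## Appendix A: General Estimands

Let $\phi=\Phi(\mu,p)-\theta$. Then $\phi=e_0+e_1+\dots+e_n$, with bounded terms
$$e_0=\sum_{i,a}\lambda_{i,a}\mu_{i,a}(X)-\theta,\qquad e_i=\sum_a\lambda_{i,a}\frac{D_{i,a}\{Y_i-\mu_{i,a}(X)\}}{p_{i,a}(X)}\quad(i\ge1).$$
Let $\delta$ be the largest value of $\sqrt{K/M}+K^{-\alpha}$ among the finitely many fits. Since $2\eta+1\ge2$, Assumption 6 gives $\delta^2=o(M^{-1/2})$.

**Theorem 2 (General Estimand).** *Suppose Assumptions 1–6 hold.*

*(a) $\hat\theta-\theta=\mathbb P_M\phi+O_P(\delta^2)$, and hence $\sqrt M(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\mathbb E\phi^2)$.*

*(b) If (2) holds, then $\mathbb E\phi^2$ is the semiparametric efficiency bound for $\theta$, and*
$$\mathbb E\phi^2=\mathbb Ee_0^2+\sum_{i,a}\lambda_{i,a}^2\,\mathbb E\left[\frac{\sigma^2_{i,a}(X)}{p_{i,a}(X)}\right]. \tag{4}$$

For the ADE, $e_0=|\mathcal I_j|^{-1}\sum_{i\in\mathcal I_j}\{\beta_{i,\mathbf g}(X)-\beta_{i,\mathbf g}\}$. Expanding $e_0^2$ in (4) gives Theorem 1. Any other pair of exposures gives QXLI's formula for general contrasts in the same way.

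## Appendix B: Proofs

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm. For a function $\gamma$ of $X$, $\|\gamma\|_M^2=\mathbb P_M|\gamma(X)|^2$. For a function $h(O,v)$, we write $h(\gamma)$ for $h(O,\gamma(X))$, and $\nabla$ differentiates in $v$. Constants $C$ do not depend on $M$.

### B.1 Proof of Theorem 2(b): The Efficiency Bound

By (1) and (2), $e_1,\dots,e_n$ are independent with mean zero given $(X,Z)$, while $e_0$ is a function of $X$. So the $e_i$ are orthogonal. Since $D_{i,a}D_{i,a'}=0$ for $a\ne a'$, formula (4) follows.

**Step 1: every regular submodel has $\dot\theta=\mathbb E[\phi S]$.** Square the expansion of $dQ_t^{1/2}$ in (3) and apply Cauchy–Schwarz. This gives
$$\int|dQ_t-dP-tS\,dP|=o(t). \tag{5}$$
Let $\mu^t$ denote the outcome models under $Q_t$, which are bounded uniformly in $t$. The score $\Phi(\mu^t,p)$ has the right outcome model under $Q_t$ and the right propensity under $P$. Double robustness, used once under each law, and (5) give
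$$\theta(Q_t)-\theta(P)=\int\Phi(\mu^t,p)\,d(Q_t-P)=t\,\mathbb E[\Phi(\mu^t,p)S]+o(t).$$
For $\Delta=\mu^t_{i,a}(X)-\mu_{i,a}(X)$, the second identity in (1), again used under each law, gives
$$\underline p\,\mathbb E\Delta^2\le\mathbb E[D_{i,a}\Delta^2]=\int D_{i,a}\Delta\,\{Y_i-\mu^t_{i,a}(X)\}\,d(Q_t-P)=O(t).$$
Hence $\Phi(\mu^t,p)\to\phi+\theta$ in $L^2(P)$. As $\mathbb ES=0$, we get $\dot\theta=\mathbb E[\phi S]$. By Cauchy–Schwarz, every Cramér–Rao bound is at most $\mathbb E\phi^2$.

**Step 2: some regular submodel has $S=\phi$.** Let $F_{i,a}(\cdot\mid x)$ be the law of $Y_i(a)$ given $X=x$. By Assumptions 2 and 4 and (2), $P$ has the form
$$P_X(dx)\,P(\mathbf z\mid x)\prod_{i=1}^nF_{i,a_i(\mathbf z)}(dy_i\mid x),$$
where $a_i(\mathbf z)$ is the exposure of $i$. Conversely, any law of this form arises from potential outcomes with the required properties. Given $X$, draw the $Y_i(a)$ from the $F_{i,a}$, independently of one another and of $Z$.

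For small $t$, set
$$dQ_t=\prod_{i=0}^n(1+te_i)\,dP.$$
The factor with $i=0$ tilts $P_X$ by a bounded mean-zero function. Each other factor tilts the laws $F_{i,a}$ in the same way. So $Q_t$ is a probability law of the same form, with the same propensity. Its density relative to $P$ is $1+t\phi+O(t^2)$ uniformly, so (3) holds with $S=\phi$.

The only requirement of $\mathcal P$ that $Q_t$ may violate is smoothness of its outcome models $\mu^t_{i,a}$. A negligible change restores it. For $t\ne0$, mollify $\mu^t_{i,a}$ to obtain a smooth $\bar\mu$ with $|\bar\mu|\le B$ and $\int|\bar\mu-\mu^t_{i,a}|\,dQ_t\le t^4$. With probability $|\bar\mu-\mu^t_{i,a}|(X)/(2B)$, replace $Y_i(a)$ by
$$\mu^t_{i,a}(X)+2B\,\mathrm{sign}\{\bar\mu(X)-\mu^t_{i,a}(X)\}.$$
Do this independently for each $(i,a)$. The outcome model becomes $\bar\mu$, and outcomes stay in $[-3B,3B]$. The law moves by $O(t^4)$ in total variation, hence by $O(t^2)$ in Hellinger distance, so (3) still holds.

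The modified path is a regular submodel with score $\phi$. By Step 1, its Cramér–Rao bound is $\mathbb E\phi^2$. ∎

### B.2 Proof of Theorem 2(a): Asymptotic Normality

Call $h(O,v)$ *centered at* a bounded function $f$ if it is twice continuously differentiable in $v$, its gradient and Hessian are uniformly bounded for $v$ in bounded sets, and
$$\mathbb E[\nabla h(f)\mid X]=0.$$

**Lemma 1 (Projection).** *Let $h$ be centered at $f:\mathcal X\to\mathbb R^k$, and let $\mathcal F$ be a nonrandom linear space of functions $\mathcal X\to\mathbb R^k$ of dimension $J$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le CJ/M$ such that*
$$\big|\mathbb P_M[\nabla h(f)^\top\gamma]\big|\le\xi\,\|\gamma\|_M\qquad\text{for all }\gamma\in\mathcal F.$$

*Proof.* Condition on the covariates of all clusters. Choose at most $J$ functions $\gamma_l$ that are orthonormal for $\|\cdot\|_M$ and span $\mathcal F$ on the sample. By Cauchy–Schwarz, the inequality holds with
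$$\xi^2=\sum_l\big(\mathbb P_M[\nabla h(f)^\top\gamma_l]\big)^2.$$
The vectors $\nabla h(f)$ are bounded, and conditionally they have mean zero and are independent across clusters. So each square has conditional mean at most $C\|\gamma_l\|_M^2/M=C/M$. ∎

Each loss in Section 3.2 is convex and centered at its target. Indeed, the three gradients at the target are
$$D_{i,a}(\mu_{i,a}-Y_i),\qquad(p_{i,a}-D_{i,a})_{a\ne a_0},\qquad\frac{(D_{i,a_0}+D_{i,a})\,p_{i,a}}{p_{i,a_0}+p_{i,a}}-D_{i,a},$$
and (1) applies to each. Moreover, for $v$ in any bounded set,
$$\nabla^2\rho(O,v)\succeq\kappa DI \tag{6}$$
for some $\kappa>0$ and some exposure indicator $D$. This is immediate for the two scalar losses, with $D=D_{i,a}$. The multinomial Hessian is the covariance matrix of the indicators of the categories $a\ne a_0$, under a law that gives every category positive mass. It is positive definite and continuous in $v$, so any $D$ will do.

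**Lemma 2 (First Stages).** *For each fit, with probability tending to one, a minimizer $\hat f$ exists and $\sup_x|\hat f(x)|\le C$. Moreover, $\|\hat f-f\|_M=O_P(\delta)$.*

*Proof.* For $W\in\{1,D\}$,
$$\mathbb E\big|\mathbb P_M[WRR^\top]-\mathbb E[WRR^\top]\big|^2\le\frac{\mathbb E|R|^4}M\le\frac{CK^{2\eta+1}}M\to0.$$
Also $\mathbb E[DRR^\top]\succeq\underline pI$. So, with probability tending to one, every direction $\gamma=\Gamma R$ with $|\Gamma|=1$ satisfies
$$\|\gamma\|_M\le2,\qquad\mathbb P_M[D|\gamma|^2]\ge\underline p/2,\qquad\sup_x|\gamma(x)|\le CK^\eta.$$
Work on this event, and follow the loss along a ray: $L(t)=\mathbb P_M\,\rho(f_K+t\gamma)$ for $t\ge0$.

We have $|\nabla\rho(f_K)-\nabla\rho(f)|\le CK^{-\alpha}$. Lemma 1, applied to the sieve space, therefore gives $|L'(0)|\le b$, where $b=2(\xi+CK^{-\alpha})$ does not depend on $\gamma$. For $t\le K^{-\eta}$, the function $f_K+t\gamma$ is bounded by a constant, so (6) gives $L''(t)\ge\kappa'=\kappa\underline p/2$. For larger $t$, $L''(t)\ge0$. Hence
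$$L'(t)\ge-b+\kappa'\min(t,K^{-\eta}).$$
Assumption 6 gives $K^\eta b=O_P\big(\sqrt{K^{2\eta+1}/M}+K^{\eta-\alpha}\big)=o_P(1)$. So $b/\kappa'<K^{-\eta}$ with probability tending to one, and then the loss strictly increases along every ray beyond $t=b/\kappa'$. A minimizer therefore exists, and every minimizer is $f_K+t\gamma$ with $t\le b/\kappa'$. It is bounded by a constant, and $\|\hat f-f\|_M\le2b/\kappa'+CK^{-\alpha}=O_P(\delta)$. ∎

*Proof of Theorem 2(a).* Fix $(i,a)$, and stack $f=(\mu_{i,a},\ell_i)$ and $\hat f=(\hat\mu_{i,a},\hat\ell_i)$. The corresponding term of the AIPW score is
$$h(O,(u,v))=u+D_{i,a}(Y_i-u)\,w_a(v).$$
Its gradient at $f$ is
$$\big(1-D_{i,a}/p_{i,a},\ \ D_{i,a}(Y_i-\mu_{i,a})\nabla w_a(\ell_i)\big),$$
so $h$ is centered at $f$ by (1).

Let $\mathcal F$ be spanned by the product of the sieve spaces and the single function $f$. This space is nonrandom, has dimension $O(M\delta^2)$, and contains $\hat f-f$. By Lemma 2, $\hat f$ is bounded by a constant with probability tending to one. On that event, Taylor's theorem and Lemma 1 give
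$$\big|\mathbb P_Mh(\hat f)-\mathbb P_Mh(f)\big|\le\xi\,\|\hat f-f\|_M+C\,\|\hat f-f\|_M^2.$$
Both $\xi$ and $\|\hat f-f\|_M$ are $O_P(\delta)$, so the right side is $O_P(\delta^2)$. Summing over the finitely many $(i,a)$ with weights $\lambda_{i,a}$ yields
$$\hat\theta-\theta=\mathbb P_M\phi+O_P(\delta^2).$$
Since $\sqrt M\,\delta^2\to0$ and $\phi$ is bounded with mean zero, the central limit theorem completes the proof. ∎
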